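\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Err}{\mathcal E}
\newcommand{\Emp}{\mathcal L}
\newcommand{\e}{\varepsilon}
\newcommand{\ex}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\1}{\mathbf 1}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{The principle of a single big jump for Gibbs fields of maximal density}
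\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60F10; Secondary: 60K35, 82B20}

\begin{abstract}
Let $S$ be the sum over a cube of $n$ sites of an $\N_0$-valued Gibbs field with marginal $p$ and finite mean $m$. We assume that the one-site conditional probabilities are bounded below at zero, and bounded above and quasilocal relative to $p$. We also assume that every other translation-invariant Gibbs measure has a smaller mean. No mixing is assumed, and critical points are allowed. For regularly varying $p$ and $x\ge(m+\e)n$ we prove that $\P(S=x)\sim np(\floor{x-mn})$, and that the field conditioned on $S=x$ can be coupled to the free field so that, with high probability, they differ at one site. For asymptotically log-convex tails satisfying a two-jump condition, which include all stretched exponentials, we obtain exact asymptotics and a tilted conditional law for all but $o(n)$ values of $x$ in any linear range above the mean. Under Gaussian concentration and smoothness assumptions we also give error bounds for regularly varying tails. For tails $\exp(-k^\kappa)$ carried by the critical planar Ising model, the big-jump formula holds at linear scale exactly when $\kappa<1/16$, as opposed to $\kappa<1/2$ for independent summands.
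\end{abstract}

\maketitle

\section{Introduction and setting}

Consider the sum $S$ of $n$ i.i.d.\ integer-valued random variables with law $p$ and mean $m$, and a value $x\ge (m+\e)n$. When $p$ has enough exponential moments, the exact asymptotics of $\P(S=x)$ for $x$ of order $n$ go back to \cite{BR,BH}. The deviation is then shared among the summands, each of which follows a tilted law. When $p$ is regularly varying, one has instead
\begin{equation}\label{eq:classic}
 \P(S=x)\sim n\,p(\floor{x-mn})\, ,
\end{equation}
see \cite{Berger,Doney}, and see \cite{BBY,DDS,EJU} for other tails and other ranges of $x$. Armend\'ariz and Loulakis \cite{AL09,AL11} proved that the conditioning now changes only the largest summand: the others are close in total variation to an i.i.d.\ sample. Vogel \cite{Vogel} gave error bounds for both statements. He describes the conditioned sample as a free sample in which one coordinate receives whatever is missing from $x$. He also applies \eqref{eq:classic} to a lattice of independent sites, where it expresses condensation.

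We ask what remains of this when the sites interact. For dependent sequences, precise asymptotics of the \emph{tail} $\P(S>x)$ are known under weak dependence or spectral assumptions \cite{IT,MR,MW}. For \emph{local} probabilities there are upper bounds \cite{Gouezel,MT}. The rigorous theory of condensation is mostly a theory of product measures \cite{AGL,AL09,CG}, while interacting weights have been studied in the physics literature \cite{EHM}. The classical equivalence of ensembles for Gibbs measures \cite{Georgii93} concerns local observables and exponential orders, so it does not see \eqref{eq:classic}. We are not aware of an earlier version of \eqref{eq:classic}, or of the total variation theorem, for a general class of Gibbs fields.

We prove both under assumptions (A1)--(A3) below. These ask for bounded and quasilocal one-site conditional probabilities, and for the phase of largest density. They ask for no decay of correlations and no central or local limit theorem. The results are as follows.
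\begin{itemize}
\item For regularly varying $p$, \eqref{eq:classic} holds unchanged. After its largest value is erased, the conditioned field is close in total variation to the free field on the whole lattice (Theorem \ref{thm:rv}).
\item For subexponential tails satisfying the condition (T) of Section \ref{sec:results}, and $x-mn$ of order $n$, one site takes the excess mass, and we identify the law of the rest (Theorem \ref{thm:gen}). For log-convex tails and a unique translation-invariant Gibbs measure, (T) is also necessary (Proposition \ref{prop:nec}).
\item For log-convex tails satisfying (T), and all but $o(n)$ of these $x$, the rest is an exponential tilt of the truncated field. The probability $\P(S=x)$ is given up to a factor $1+o(1)$ by a variational formula (Theorem \ref{thm:tilt}).
\item If (A3) is replaced by Gaussian concentration and smoothness assumptions, we get error bounds for regularly varying tails of every index $\alpha>0$ (Theorem \ref{thm:rate}).
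\end{itemize}
Section \ref{sec:app} shows that dependence can change the answer. It moves the threshold for \eqref{eq:classic} among stretched exponential tails from $1/2$ to $1/16$ in a critical Ising model.

A large value distorts the field around it, so one cannot simply overwrite a coordinate of a free sample as in \cite{Vogel}. We insert the missing mass at an empty site, with a weight that depends on the surroundings of that site. Once the location is forgotten, only the spatial average of the weights matters, and this average is close to one. The insertion formula is the lattice form of the Georgii--Nguyen--Zessin identity \cite{NZ}. Singling out the largest summand is the device of \cite{AL11,AK}. Kim \cite{Kim} recently used mass-weighted merging and splitting of sites to characterise condensation for product weights of superexponential growth. Condition (T) and the estimates that use it are the counterparts of his. The averaging over $x$ in Theorem \ref{thm:tilt} is in the spirit of the convexity arguments used for spin glasses \cite{GG}.

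We treat non-negative integer variables only. Assumption (A1) rules out clusters of large values, and so excludes the spatially extended condensates of \cite{EHM}.

\medskip
We now fix the setting. Let $X=(X_i)_{i\in\Z^d}$ be the coordinates on $\Omega=\N_0^{\Z^d}$. Let $(\tau_i\eta)_j=\eta_{i+j}$, and let $\eta^{i,k}$ be $\eta$ with the value at $i$ replaced by $k$. For each $\eta$ let $\gamma(\,\cdot\,|\eta)$ be a probability on $\N_0$ that does not depend on $\eta_0$. A law $\P$ on $\Omega$ is \emph{Gibbs in} $\Lambda\subset\Z^d$ if
\[
 \P\big(X_i=k\,\big|\,X_j,\ j\ne i\big)=\gamma(k|\tau_iX)\qquad\text{for all }i\in\Lambda,\ k\in\N_0\, .
\]
Let $\G$ be the set of translation-invariant laws that are Gibbs in $\Z^d$. For absolutely summable potentials this is the usual notion \cite[Theorem 1.33]{Georgii}. Fix $\mu\in\G$ with $p(k)=\mu(X_0=k)>0$ for all $k$, and put $m=\mu[X_0]$. Our assumptions are:
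\begin{itemize}
\item[(A1)] There is $C_0$ such that $\gamma(0|\eta)\ge 1/C_0$ and $\gamma(k|\eta)\le C_0\,p(k)$ for all $k,\eta$.
\item[(A2)] There is $\omega(r)\to0$ such that $|\gamma(k|\eta)-\gamma(k|\eta')|\le\omega(r)p(k)$ for all $k$, whenever $\eta=\eta'$ on $[-r,r]^d$.
\item[(A3)] $m<\infty$, and $\nu[X_0]<m$ for every $\nu\in\G\setminus\{\mu\}$.
\end{itemize}

From now on $\Lambda$ is a cube with $n\to\infty$ sites, and
\[
 S=\sum_{i\in\Lambda}X_i\, ,\qquad M=\max_{i\in\Lambda}X_i\, .
\]
For each $n$, $\P$ denotes a law that is Gibbs in $\Lambda$, chosen so that $\E[S]/n\to m$. One may always take $\P=\mu$. If $\G=\{\mu\}$, the condition on $\E[S]$ is automatic (Lemma \ref{lem:stab}), so all boundary conditions are allowed. We write $\P_x=\P(\,\cdot\,|S=x)$. The map $R\colon\Omega\to\Omega$ sets to zero the first site of $\Lambda$, in a fixed order, at which $M$ is attained, and $R[\P_x]$ is the image of $\P_x$. Finally, $\norm{\nu-\nu'}=\sup_A|\nu(A)-\nu'(A)|$.

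\section{Results}\label{sec:results}

Fix $\e\in(0,1)$. We begin with polynomial tails.

\begin{theorem}\label{thm:rv}
Assume \textup{(A1)--(A3)} and that $p$ is regularly varying. Then, uniformly over integers $x\ge(m+\e)n$,
\[
 \P(S=x)\sim n\,p(\floor{x-mn})\qquad\text{and}\qquad \norm{R[\P_x]-\P}\to0\, .
\]
In particular, $\P_x$ and $\P$ can be coupled so that, with probability tending to one, the two configurations differ at exactly one site of $\Z^d$.
\end{theorem}

\begin{example}\label{ex:pair}
Let $q>0$ be a probability on $\N_0$ with finite mean, let $J_j=J_{-j}$ be absolutely summable, and let
\[
 \gamma(k|\eta)\propto q(k)\exp\Big(-\sum_{j\ne0}J_jV(k,\eta_j)\Big)\, .
\]
Suppose that $V$ is symmetric and bounded and that $V(k,l)$ converges as $k\to\infty$. Alternatively, let $V(k,l)=kl$ with $J\ge0$ of finite range. In both cases, dominated convergence gives $p(k)\sim cq(k)$ with $c>0$ for every $\mu\in\G$, and (A1), (A2) hold. Assumption (A3) holds whenever $\G$ is a singleton.

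Now take a ferromagnet: $J\le0$ and $V(k,l)=f(k)f(l)$, with $f$ bounded and non-decreasing. The usual monotone limit of finite-volume measures gives a $\mu\in\G$ that stochastically dominates every $\nu\in\G$. Equality of the means then forces $\nu=\mu$. So this $\mu$ satisfies (A3) at \emph{every} temperature.
\end{example}

For lighter tails we use the following condition.
\begin{itemize}
\item[(T)] $\log p(k)=o(k)$, there is $C$ with $p(l)\le Cp(k)$ for all $l\ge k$, and
\[
 s(L):=\sup_{t\in\N}\ \sum_{L<k\le t/2}k\,\frac{p(k)p(t-k)}{p(t)}\longrightarrow0\qquad\text{as }L\to\infty\, .
\]
\end{itemize}
Put
\[
 I_n=\big[(m+\e)n,(m+1/\e)n\big]\cap\Z\, ,\qquad B_\delta=\big\{|S-mn|\le\delta n,\ M\le\delta n\big\}\, .
\]

\begin{theorem}\label{thm:gen}
Assume \textup{(A1)--(A3)} and \textup{(T)}, and let $0<\delta<\e/4$. Let $\pi_x$ be the probability measure proportional to $p(x-S)\1_{B_\delta}\dd\P$. Then, uniformly over $x\in I_n$,
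\[
 \P(S=x)\sim n\,\E\big[p(x-S);B_\delta\big]\qquad\text{and}\qquad\norm{R[\P_x]-\pi_x}\to0\, .
\]
In particular, under $\P_x$ the largest value in $\Lambda$ is $x-mn+o(n)$ and the second largest is $o(n)$, in probability.
\end{theorem}

Next we replace the weight $p(x-S)$ by an exponential tilt. We say that $p$ has a \emph{log-convex tail} if
\begin{itemize}
\item[(L)] $p(k)\sim\ex^{-Q(k)}$ for a concave $Q\in C^1([0,\infty))$ with $Q'(t)\to0$ as $t\to\infty$.
\end{itemize}
Under (L) the first two parts of (T) hold. Concavity gives $p(t-k)/p(t)\le Cp(k)/p(2k)$ for $k\le t/2$, so (T) follows from $\sum_kk\,p(k)^2/p(2k)<\infty$. This covers the cases where, for large $t$ and up to an additive constant, $Q(t)$ is $c\log^at$ with $a>1$, or $ct^a$ with $0<a<1$, or $ct/\log^at$ with $a>0$.

For $\theta\ge0$ define
\[
 \Xi(\theta)=\E\big[\ex^{\theta S};M\le\e n/4\big]\, ,\qquad \dd\P^\theta=\Xi(\theta)^{-1}\ex^{\theta S}\1\{M\le\e n/4\}\,\dd\P\, ,
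\]
and
\[
 \phi(x,u)=\ex^{-Q(u)-Q'(u)(x-u)}\,\Xi\big(Q'(u)\big)\, ,\qquad\Phi(x)=\max_{\e n/2\le u\le2n/\e}\phi(x,u)\, .
\]
Let $\theta_x=Q'(u_x)$, where $u_x$ is any maximiser.

\begin{theorem}\label{thm:tilt}
Assume \textup{(A1)--(A3)}, \textup{(T)} and \textup{(L)}. Then
\[
 \frac1n\sum_{x\in I_n}\bigg(\Big|\log\frac{\P(S=x)}{n\,\Phi(x)}\Big|+\norm{R[\P_x]-\P^{\theta_x}}\bigg)\longrightarrow0\, .
\]
Hence $\P(S=x)\sim n\Phi(x)$ and $\norm{R[\P_x]-\P^{\theta_x}}\to0$ uniformly over $x\in I_n$ outside a set of $o(n)$ values.
\end{theorem}

In words, the big jump has size about $u_x$ and imposes the chemical potential $Q'(u_x)$ on the other sites. We do not know whether the exceptional set can always be removed.

Condition (T) cannot be weakened in the log-convex class.

\begin{proposition}\label{prop:nec}
Assume \textup{(A1), (A2), (L)}, $m<\infty$ and $\G=\{\mu\}$. Let $x=\floor{(m+1)n}$. Then $M/n\to1$ in $\P_x$-probability if and only if \textup{(T)} holds.
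\end{proposition}

In this class, therefore, the field condenses on one site if and only if an i.i.d.\ field with the same marginal does.

Our last theorem gives error bounds. It does not use (A3), and the mean may be infinite. Write $\osc_jF$ for the supremum of $|F(\eta)-F(\eta')|$ over $\eta,\eta'$ that differ only at $j$. We assume:
\begin{itemize}
\item[(B1)] $|\gamma(k+1|\eta)-\gamma(k|\eta)|\le Cp(k)/k$ for all $k\ge1$ and all $\eta$.
\item[(B2)] The numbers $c_j=\sup_k\osc_j\gamma(k|\cdot)/p(k)$ are summable over $j\in\Z^d$.
\item[(B3)] $\log\mu[\ex^{F-\mu[F]}]\le C\sum_j(\osc_jF)^2$ for all bounded local functions $F$.
\end{itemize}
The Gaussian concentration bound (B3) holds under Dobrushin's uniqueness condition \cite{Kulske}, and for stationary sequences with summable $\varphi$-mixing coefficients \cite{Rio}. Put $G(t)=\sum_{k>t}p(k)$, $a_n=\min\{a\in\N:nG(a)\le1\}$, and
\[
 b_n=\Big\lfloor n\sum_{k\le a_n}kp(k)\Big\rfloor,\qquad\sigma_n^2=n\sum_{k\le a_n}k^2p(k),\qquad\Err_n(y)=\frac{\sigma_n}y+\frac ny\sum_{k>a_n}(k\wedge y)p(k)\, .
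\]

\begin{theorem}\label{thm:rate}
Assume \textup{(A1), (A2), (B1)--(B3)} and that $p$ is regularly varying with index $-1-\alpha$, where $\alpha>0$. There is $C_1$ such that, for all large $n$ and all integers $x$ with
\[
 y:=x-b_n\ge C_1\sigma_n\sqrt{\log(2+\sigma_n/a_n)}\, ,
\]
we have
\[
 \Big|\frac{\mu(S=x)}{n\,p(y)}-1\Big|\le C_1\Err_n(y)\qquad\text{and}\qquad\norm{R[\mu_x]-\mu}\le C_1\big(\Err_n(y)+n^{-1/2}\big)\, .
\]
\end{theorem}

The range is $y\ge Ca_n$ for $\alpha<2$ and $y\ge C\sqrt{n\log n}$ for $\alpha>2$, as for independent summands \cite{BBY}. The error $\Err_n(y)$ is of order $nG(y)$ for $\alpha<1$ and $\sigma_n/y$ for $\alpha>1$. For $\alpha<2$ it is at most $C(a_n/y)^a$ for every $a<\min(\alpha,1)$. The corresponding exponent in \cite{Vogel} is $\alpha/(\alpha+1)$.

\begin{example}
Let $(A_i)_{i\in\Z}$ be the continued fraction digits under the natural extension of the Gauss measure, and let $X_i=A_i-1$. The pair $([0;A_0,A_1,\dots],[0;A_{-1},A_{-2},\dots])$ has density $(1+st)^{-2}/\log2$, and the digits are exponentially $\psi$-mixing \cite{IK}. A change of variables gives
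\[
 \gamma(k|X)\propto\big(k+1+[0;A_1,A_2,\dots]+[0;A_{-1},A_{-2},\dots]\big)^{-2}\, .
\]
So Theorem \ref{thm:rate} applies with $\alpha=1$, $a_n\asymp n$ and $b_n=n\log_2n+O(n)$. For $y=x-n\log_2n\ge Cn$ we obtain
\[
 \mu(A_1+\dots+A_n=x)=\frac n{y^2\log2}\Big(1+O\Big(\frac ny\log\frac yn\Big)\Big)\, .
\]
\end{example}

\section{An application}\label{sec:app}

Let $(\xi_i)_{i\in\Z^2}$ be the nearest-neighbour Ising model at its critical temperature and in zero field. Let $(Y_i)$ be independent of it and i.i.d., with law $q(k)\propto\exp(-k^\kappa)$ on $\{1,2,\dots\}$, where $0<\kappa<1$. Let $\mu$ be the law of
\[
 X_i=Y_i\,\1\{\xi_i=1\}\, .
\]
This is a ferromagnet as in Example \ref{ex:pair}, with $f(k)=2\cdot\1\{k>0\}-1$. The critical Ising Gibbs measure is unique, so $\G=\{\mu\}$, and Theorems \ref{thm:gen} and \ref{thm:tilt} apply for every $\kappa$. For independent summands with this tail, \eqref{eq:classic} holds on $I_n$ exactly when $\kappa<1/2$, see \cite{EJU}.

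\begin{proposition}
Let $x=x_n\in I_n$ and $r_n=\mu(S=x)/\big(np(\floor{x-mn})\big)$. Then $r_n\to1$ if $\kappa<1/16$, $\liminf r_n>1$ if $\kappa=1/16$, and $r_n\to\infty$ if $\kappa>1/16$.
\end{proposition}

\begin{proof}
Let $N=\sum_{i\in\Lambda}\xi_i$. The critical two-point function is of order $|j|^{-1/4}$ \cite{McCoyWu}, so $\operatorname{Var}N\asymp n^{15/8}$. Newman's inequality \cite{Newman} states that $\mu[\ex^{tN}]\le\exp(t^2\operatorname{Var}(N)/2)$ for all real $t$. The $Y_i$ have mean $2m$, and
\[
 \widehat S:=S-mn=mN+\sum_{i\in\Lambda}(Y_i-2m)\1\{\xi_i=1\}\, .
\]
The last sum has variance $O(n)$. Hence $n^{-15/16}\widehat S$ is tight, and its limit laws are symmetric. They are non-degenerate, because Newman's inequality makes $N^2/\operatorname{Var}N$ uniformly integrable.

Put $y=x-mn$ and fix $\delta<\e/4$. By Theorem \ref{thm:gen},
\[
 r_n\sim\mu\big[\exp\big(y^\kappa-(y-\widehat S)^\kappa\big);B_\delta\big]\, ,
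\]
and $\mu(B_\delta)\to1$. By concavity the exponent is at least $\kappa y^{\kappa-1}\widehat S$. Fatou's lemma along subsequences gives the two claims for $\kappa\ge1/16$.

Let $\kappa<1/16$. The exponent now tends to zero in probability. On $B_\delta$ it is at most $\theta\max(\widehat S,0)$, where $\theta=\kappa(\e n/2)^{\kappa-1}$. For $k\le\delta n$ we have $2\theta k\le k^\kappa/2$, so a second-order Taylor expansion gives $\E[\ex^{2\theta(Y_0-2m)};Y_0\le\delta n]\le1+C\theta^2$. Therefore
\[
 \mu\big[\ex^{2\theta\widehat S};B_\delta\big]\le\ex^{Cn\theta^2}\mu\big[\ex^{2\theta mN}\big]\le\exp\big(C\theta^2n^{15/8}\big)\to1\, .
\]
This gives uniform integrability, and so $r_n\to1$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:gen}, (A3) cannot be replaced by ergodicity. Take the same model below the critical temperature, with $\kappa>1/2$. Let $\mu^\pm$ be the pure phases, with means $m_-<m_+$, and let $x=\floor{(m_++1)n}$. The restrictions of $\mu^\pm$ to $\Lambda$ agree up to a factor $\ex^{C\sqrt n}$. Theorem \ref{thm:gen} for $\mu^+$ thus gives $\mu^-(S=x)\ge\exp(-n^\kappa(1+o(1)))$. A union bound gives $\mu^-(M\ge(1+\delta)n)\le\exp(-(1+\delta)^\kappa n^\kappa(1-o(1)))$. So $M\le(1+o(1))n$ in $\mu^-_x$-probability, whereas the conclusion of the theorem for $\mu^-$ would be $M/n\to1+m_+-m_-$.
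\end{remark}

\section{Proofs}

\subsection{Technical preliminaries}

Assumptions (A1) and (A2) are in force throughout. The constants $C,c>0$ may change from line to line and never depend on $n$ or $x$. We use Potter's bounds and the uniform convergence theorem for regularly varying functions \cite[Section 1.5]{BGT}. Define
\[
 w_k(\eta)=\1\{\eta_0=0\}\frac{\gamma(k|\eta)}{p(k)\gamma(0|\eta)}\, ,\qquad W_k=\frac1n\sum_{i\in\Lambda}w_k(\tau_iX)\, ,\qquad\Delta=\sup_k|W_k-1|\, .
\]
By (A1), $0\le w_k\le C_0^2$. By (A2), the family $(w_k)_k$ is equicontinuous on $\Omega$. For $i\in\Lambda$ and measurable $F\ge0$ we have the insertion formula
\begin{equation}\label{eq:ins}
 \E\big[F(X);X_i=k\big]=p(k)\,\E\big[F(X^{i,k})\,w_k(\tau_iX)\big]\, ,
\end{equation}
because both sides equal $\E[F(X^{i,k})\gamma(k|\tau_iX)]$. Taking $\P=\mu$ and $F=1$ shows that $\mu[w_k]=1$ for every $k$.

We write $K=x-S$ for the missing mass.

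\begin{lemma}\label{lem:dens}
For integers $x\ge1$, the measure $\P(S=x,\,RX\in\cdot\,)$ has a density $g_x$ with respect to $\P$, and
\[
 n\,p(K)W_K\1\{M<K\}\le g_x\le n\,p(K)W_K\1\{M\le K\}\, .
\]
\end{lemma}

\begin{proof}
Decompose according to the erased site $i$ and its value $k$, and apply \eqref{eq:ins}. Only configurations with $X_i=0$ contribute on the right. For those, $X^{i,k}$ has sum $x$ if and only if $k=K$. The site erased from $X^{i,K}$ is $i$ if $M<K$, and only if $M\le K$. When it is $i$, we have $RX^{i,K}=X$. Summing over $i$ gives the bounds.
\end{proof}

Let $\Emp_n=\frac1n\sum_{i\in\Lambda}\delta_{\tau_iX}$ be the empirical field. For absolutely summable potentials, the next lemma follows from the large deviation principle in \cite{Georgii93}. We give a direct proof that needs no potential.

\begin{lemma}\label{lem:ld}
The set $\G$ is weakly compact. If $\mathcal C$ is a weakly closed set of laws on $\Omega$ disjoint from $\G$, there is $c>0$ such that $\P(\Emp_n\in\mathcal C)\le\ex^{-cn}$ for all large $n$ and all $\P$ that are Gibbs in $\Lambda$.
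\end{lemma}

\begin{proof}
Let $f$ be the indicator of a cylinder that fixes finitely many coordinates. There are countably many such $f$. Put $\Gamma f(\eta)=\sum_k\gamma(k|\eta)f(\eta^{0,k})$, which is bounded and continuous. A translation-invariant $\nu$ lies in $\G$ if and only if $\nu[f]=\nu[\Gamma f]$ for all these $f$.

Given $f$ and $\delta>0$, choose $r$ such that $\omega(r)\le\delta$ and $f$ depends only on $[-r,r]^d$. Split $\Lambda$ into its classes modulo $(r+1)\Z^d$. Let $i_1,i_2,\dots$ list one class, and let $\mathcal F_j$ be generated by all coordinates except those at $i_{j+1},i_{j+2},\dots$. Then $f(\tau_{i_j}X)$ is $\mathcal F_j$-measurable, and
\[
 \E\big[f(\tau_{i_j}X)\,\big|\,\mathcal F_{j-1}\big]=\E\big[\Gamma f(\tau_{i_j}X)\,\big|\,\mathcal F_{j-1}\big]\, .
\]
By (A2), the right side is within $\delta$ of $\Gamma f(\tau_{i_j}X)$. Azuma's inequality, applied to each class, gives
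\begin{equation}\label{eq:azuma}
 \P\big(|\Emp_n[f-\Gamma f]|>2\delta\big)\le C\ex^{-cn}\, ,
\end{equation}
with constants that depend on $f$ and $\delta$ but not on $\P$.

Suppose that $\P(\Emp_n\in\mathcal C)\ge\ex^{-o(n)}$ along a subsequence. By \eqref{eq:azuma} and a diagonal argument, there are configurations on growing cubes whose empirical fields $\nu_l$ lie in $\mathcal C$ and satisfy $\nu_l[f-\Gamma f]\to0$ for every $f$. By (A1), $\limsup_l\nu_l(X_0>t)\le C_0G(t)$. Also $\norm{\nu_l-\nu_l\circ\tau_i^{-1}}\to0$ for each $i$. So $(\nu_l)$ is tight, and any limit point lies in $\mathcal C\cap\G$. This is a contradiction. The same tightness argument shows that $\G$ is compact.
\end{proof}

Split the sum as $S=T_L+U_L$, where
\[
 T_L=\sum_{i\in\Lambda}X_i\1\{X_i\le L\}\, ,\qquad U_L=\sum_{i\in\Lambda}X_i\1\{X_i>L\}\, .
\]
Note that $M\le\max(L,U_L)$. The following lemma is the only place where the maximality in (A3) is used.

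\begin{lemma}\label{lem:stab}
Assume \textup{(A3)}. Let $\Q=\Q_n$ be laws on $\Omega$ such that
\begin{enumerate}
\item[(i)] for each fixed $L$, $\Q\le\ex^{o(n)}\P$ on $\{U_L\le n\}$,
\item[(ii)] $\limsup_n\Q[U_L]/n\to0$ as $L\to\infty$,
\item[(iii)] $\Q(S<(m-\delta)n)\to0$ for every $\delta>0$.
\end{enumerate}
Then $\Q(B_\delta\cap\{\Delta\le\delta\})\to1$ for every $\delta>0$. These hypotheses hold for $\Q=\P$. If $\G=\{\mu\}$, the standing assumption $\E[S]/n\to m$ is automatic.
\end{lemma}

\begin{proof}
The map $\nu\mapsto\nu[X_0]$ is continuous on $\G$, since all marginals there are bounded by $C_0p$. The map $\nu\mapsto\sup_k|\nu[w_k]-1|$ is weakly continuous, since $(w_k)$ is bounded and equicontinuous, and it vanishes at $\mu$. By (A3) and compactness there is $0<\delta'<\min(\delta,1)$ such that
\[
 \nu\in\G\ \text{ and }\ \sup_k|\nu[w_k]-1|\ge\delta\qquad\text{imply}\qquad\nu[X_0]<m-2\delta'\, .
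\]
For fixed $L$, Lemma \ref{lem:ld} therefore shows that
\[
 E_L=\big\{T_L\ge(m+\delta/2)n\big\}\cup\big\{T_L\ge(m-2\delta')n,\ \Delta\ge\delta\big\}
\]
has exponentially small $\P$-probability. By (i), $\Q(E_L,\,U_L\le n)\to0$. Suppose that $E_L$ fails, $U_L\le\delta'n/2$, $S\ge(m-\delta')n$ and $n$ is large. Then $B_\delta$ holds and $\Delta<\delta$. The first claim follows from (iii), (ii) and Markov's inequality, on letting $n\to\infty$ and then $L\to\infty$.

For $\Q=\P$, (i) is trivial, and (ii) holds because $\E[U_L]\le C_0n\sum_{k>L}kp(k)$. Moreover,
\[
 \E\big[(S/n-m)^+\big]\le\delta/2+L\,\P(E_L)+\E[U_L]/n\, ,
\]
so the left side tends to zero. Together with $\E[S]/n\to m$, this gives (iii). If $\G=\{\mu\}$, Lemma \ref{lem:ld} gives $\E[T_L]/n\to\sum_{k\le L}kp(k)$, and the bound on $\E[U_L]$ gives $\E[S]/n\to m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen} and Theorem \ref{thm:rv}}

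We first prove Theorem \ref{thm:gen}. It suffices to consider an arbitrary sequence $x=x_n\in I_n$. Put $y=x-mn$ and
\[
 Z=\E\big[p(K);M\le K\big]\, ,\qquad\dd\Q=Z^{-1}p(K)\1\{M\le K\}\,\dd\P\, .
\]
We check that Lemma \ref{lem:stab} applies to $\Q$.

\textbf{1. The normalisation}: let $0<\delta<\e/4$. On $B_\delta$ we have $M<K\le y+\delta n$. Since $\P(B_\delta)\to1$, condition (T) gives
\begin{equation}\label{eq:Z}
 Z\ge c\,p(\floor{y+\delta n})=\ex^{-o(n)}\, .
\end{equation}
This proves (i). If $S<(m-\delta)n$, then $K>y+\delta n$ and so $p(K)\le CZ$. Thus (iii) for $\Q$ follows from (iii) for $\P$.

\textbf{2. Further large values}: inserting $k$ at an empty site changes $K$ to $K-k$ and $M$ to $M\vee k$. By \eqref{eq:ins},
\begin{equation}\label{eq:merge}
 \E\big[U_L\,p(K);M\le K\big]=n\sum_{k>L}k\,p(k)\,\E\big[W_k\,p(K-k);\,M\vee k\le K-k\big]\, .
\end{equation}
The event on the right implies $M\le K$ and $k\le K/2$. So the right side is at most $C_0^2\,n\,s(L)Z$, which proves (ii).

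\textbf{3. Conclusion}: by Lemma \ref{lem:stab}, $\Q(B_\delta)\to1$ and $\Delta\to0$ in $\Q$-probability. By Lemma \ref{lem:dens}, $g_x/(nZ)$ equals $W_K\,\dd\Q/\dd\P$ on $B_\delta$, and it is at most $C_0^2\,\dd\Q/\dd\P$ everywhere. Hence
\[
 \E\Big|\frac{g_x}{nZ}-\frac{\dd\Q}{\dd\P}\Big|\le\Q[\Delta]+C\,\Q(B_\delta^c)\to0\, .
\]
It follows that $\P(S=x)\sim nZ$ and $\norm{R[\P_x]-\Q}\to0$. Since $\pi_x=\Q(\,\cdot\,|B_\delta)$ and $\E[p(K);B_\delta]=Z\,\Q(B_\delta)$, the two displayed claims hold. The statement about the largest values follows because $\delta$ is arbitrary. \qed

\medskip
Now let $p$ be regularly varying with finite mean. Then $p(t-k)\le Cp(t)$ for $k\le t/2$, and (T) holds. The upper bound on $x$ was used only to get (i) from \eqref{eq:Z}. On $\{M\le K\}$ we have $x=S+K\le(n+1)K$. Potter's bounds then give $p(K)\le Cn^Cp(\floor{y+\delta n})$, so (i) holds for all $x\ge(m+\e)n$. The conclusion of Theorem \ref{thm:gen} therefore holds in that whole range.

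On $B_\delta$ we have $|K/y-1|\le\delta/\e$, and hence $|p(K)/p(\floor y)-1|\le C\delta/\e+o(1)$, with $C$ independent of $\delta$. Since $\P(B_\delta)\to1$ and $\delta$ is arbitrary, Theorem \ref{thm:rv} follows. \qed

\subsection{Proof of Theorem \ref{thm:tilt}}

Put $\bar\theta=Q'(\e n/2)$, which tends to zero, and let $0<\delta<\e/4$.

\textbf{1. The tilted laws}: we claim that
\begin{equation}\label{eq:tiltB}
 \inf_{0\le\theta\le\bar\theta}\P^\theta(B_\delta)\to1\, .
\end{equation}
We apply Lemma \ref{lem:stab} to $\P^\theta$, for any sequence of $\theta$ in this range. Since $\P(B_\delta)\to1$, we have $\Xi(\theta)\ge\frac12\max(1,\ex^{\theta(m-\delta)n})$ for large $n$. So the density of $\P^\theta$ is at most $2\ex^{\bar\theta(L+1)n}$ on $\{U_L\le n\}$, and at most $2$ on $\{S<(m-\delta)n\}$. This gives (i) and, as $\delta$ is arbitrary, (iii).

Let $t=\floor{\e n/2}$. Every integer $0\le k\le\e n/4$ satisfies $k\le t/2$ and, by concavity, $\theta k\le Q(t)-Q(t-k)$. So \eqref{eq:ins} gives
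\[
 \E^\theta[U_L]\le C_0^2\,n\sum_{L<k\le\e n/4}k\,p(k)\ex^{\theta k}\le Cn\,s(L)\, ,
\]
with $C$ independent of $L$. This is (ii), and \eqref{eq:tiltB} follows.

\textbf{2. Comparison with a tangent}: fix $\delta$, and let $x$ range over the real interval $\bar I_n=[(m+\e)n,(m+1/\e)n+1]$. On $B_\delta$ we have $K\in[\e n/2,2n/\e]$ for large $n$. Put
\[
 Z(x)=\E\big[\ex^{-Q(K)};B_\delta\big]\, ,\qquad\dd\rho_x=Z(x)^{-1}\ex^{-Q(K)}\1_{B_\delta}\dd\P\, ,\qquad H(x)=\log\frac{Z(x)}{\Phi(x)}\, .
\]
By Theorem \ref{thm:gen} and (L), uniformly over $x\in I_n$,
\begin{equation}\label{eq:fromgen}
 \P(S=x)\sim nZ(x)\qquad\text{and}\qquad\norm{R[\P_x]-\rho_x}\to0\, .
\end{equation}
Let $D_u(t)=Q(u)+Q'(u)(t-u)-Q(t)$. By concavity,
\begin{equation}\label{eq:D}
 0\le D_u(t)\le D_u(t)+D_t(u)=(t-u)\big(Q'(u)-Q'(t)\big)\, .
\end{equation}
Directly from the definitions,
\begin{equation}\label{eq:tangent}
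 \phi(x,u)\,\P^{Q'(u)}(B_\delta)=Z(x)\,\rho_x\big[\ex^{-D_u(K)}\big]\, .
\end{equation}
Together with \eqref{eq:tiltB} and $D_u\ge0$, this gives $H\ge-o(1)$ uniformly on $\bar I_n$.

\textbf{3. A sum rule}: take $u=\rho_x[K]$ in \eqref{eq:tangent}. Jensen's inequality and \eqref{eq:D} give
\[
 H(x)\le\rho_x\big[D_u(K)\big]\le-\operatorname{Cov}_{\rho_x}\big(K,Q'(K)\big)=-\frac{\dd}{\dd x}\rho_x[S]\, .
\]
The differentiation is allowed because $S$ takes finitely many values on $B_\delta$. For every $x$, $\rho_x[S]$ lies within $\delta n$ of $mn$. Hence $\int_{\bar I_n}H(x)\,\dd x\le2\delta n$. Both $\log Z$ and $\log\Phi$ are $\bar\theta$-Lipschitz on $\bar I_n$. Using also the lower bound on $H$, we get
\begin{equation}\label{eq:sumrule}
 \sum_{x\in I_n}|H(x)|\le2\delta n+o(n)\, .
\end{equation}

\textbf{4. Total variation}: now take $u=u_x$. The measure $\P^{\theta_x}(\,\cdot\,|B_\delta)$ is proportional to $\ex^{-D_u(K)}\dd\rho_x$, and $\ex^{-D_u}\le1$. By \eqref{eq:tangent} and \eqref{eq:tiltB},
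\[
 \norm{\rho_x-\P^{\theta_x}(\,\cdot\,|B_\delta)}\le1-\rho_x\big[\ex^{-D_u(K)}\big]=1-\ex^{-H(x)}\P^{\theta_x}(B_\delta)\le|H(x)|+o(1)\, .
\]
By \eqref{eq:tiltB}, \eqref{eq:fromgen} and \eqref{eq:sumrule}, the average in the theorem has upper limit at most $4\delta$. That average does not depend on $\delta$, so it tends to zero. The last statement of the theorem follows from Markov's inequality. \qed

\subsection{Proof of Proposition \ref{prop:nec}}

Sufficiency of (T) is part of Theorem \ref{thm:gen}. Conversely, suppose that $M/n\to1$ in $\P_x$-probability. Put $\Q=R[\P_x]$ and $e(L)=\sum_{k>L}kp(k)$. The constants below do not depend on $L$.

By Lemmas \ref{lem:dens} and \ref{lem:stab}, $\P(S=x)\ge\ex^{-o(n)}$ and $\Q\le\ex^{o(n)}\P$. Since $\G=\{\mu\}$, Lemma \ref{lem:ld} gives $T_L/n\to m-e(L)$ in $\Q$-probability, and also $\P(\Delta\ge1/2)\le\ex^{-cn}$. Under $\Q$ we have $S\le x$ and, by hypothesis, $S/n\to m$ in probability. Hence $U_L/n\to e(L)$ in $L^1(\Q)$ for every $L$, and so $\Q(B_{1/4})\to1$.

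On $B_{1/4}$, for $k\le n/5$ and large $n$, we have $M\vee k<K-k$ and $K\le2n$. Use the lower bound in Lemma \ref{lem:dens}, and then \eqref{eq:merge} with strict inequalities in both events. This gives
\[
 \E[U_L\,g_x]\ge\frac{n^2}4\,\E\Big[\sum_{L<k\le n/5}k\,p(k)\,p(K-k);B_{1/4}\Big]-Cn^2\ex^{-cn}\, .
\]
Here $p(K-k)\ge c\,p(K)\ex^{kQ'(2n)}$ by concavity. Also $C_0^2n\,\E[p(K);B_{1/4}]\ge\P(S=x)\Q(B_{1/4})$. Dividing by $n\P(S=x)$, we obtain
\begin{equation}\label{eq:nec}
 \limsup_n\sum_{L<k\le n/5}k\,p(k)\ex^{kQ'(2n)}\le Ce(L)\, .
\end{equation}

Given a large $t$, choose a cube with $4n\le t\le2^{d+2}n$. For $k\le t/2$ we have $p(t-k)/p(t)\le C\ex^{kQ'(2n)}$, so \eqref{eq:nec} controls the terms $k\le n/5$ of the sum in (T). The function $k\mapsto Q(k)+Q(t-k)$ is non-decreasing on $[0,t/2]$. So the terms with $n/5<k\le t/2$ contribute at most a constant times those with $n/10<k\le n/5$. The upper limit of that sum as $t\to\infty$ is therefore at most $Ce(L)$. For fixed $t$ the sum decreases in $L$ and vanishes once $L\ge t/2$. Hence $s(L)\to0$. \qed

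\subsection{Proof of Theorem \ref{thm:rate}}

Here $\P=\mu$. The bound (B3) extends to every bounded function that is the uniform limit of the local functions obtained by setting distant coordinates to zero. By (A2), this covers the functions used below. We first turn (B3) into a Bernstein inequality with the variance term of the independent case.

\begin{lemma}\label{lem:bern}
Let $f\colon\N_0\to[0,t]$, $T=\sum_{i\in\Lambda}f(X_i)$ and $v=n\sum_kf(k)^2p(k)$. Then, with $C$ independent of $f$ and $t$,
\[
 \Psi(\lambda):=\log\E\big[\ex^{\lambda(T-\E T)}\big]\le C\lambda^2v\qquad\text{for }|\lambda|\le1/t\, .
\]
\end{lemma}

\begin{proof}
Let $\E_\lambda$ refer to the law proportional to $\ex^{\lambda T}\dd\P$. Put $F=\sum_{i\in\Lambda}\sum_kf(k)\gamma(k|\tau_iX)$, so that $\E F=\E T$. Under the tilted law, the conditional law of $X_i$ given the other coordinates is $\gamma(\,\cdot\,|\tau_iX)$ tilted by $\ex^{\lambda f}$. The $\lambda$-derivative of the conditional mean of $f(X_i)$ is its conditional variance, which is at most $\ex\, C_0v/n$. Hence $|\E_\lambda T-\E_\lambda F|\le C|\lambda|v$.

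By (B2), $\osc_jF\le\big(\sum_kf(k)p(k)\big)\sum_{i\in\Lambda}c_{j-i}$, so $\sum_j(\osc_jF)^2\le Cv$. The tilted law has relative entropy $\lambda\Psi'(\lambda)-\Psi(\lambda)\le|\lambda\Psi'(\lambda)|$ with respect to $\P$. The entropy inequality and (B3) give $|\E_\lambda F-\E F|\le C\sqrt{v|\lambda\Psi'(\lambda)|}$. Since $\Psi'(\lambda)=\E_\lambda T-\E T$, we get
\[
 |\Psi'(\lambda)|\le C|\lambda|v+C\sqrt{|\lambda|v\,|\Psi'(\lambda)|}\, .
\]
So $|\Psi'(\lambda)|\le C|\lambda|v$, and we integrate.
\end{proof}

Write $\widehat S=S-b_n$, so that $K=y-\widehat S$. Put $\Err=\Err_n(y)$, $z=y/\sigma_n$ and $\varrho=\sigma_n/a_n$. Regular variation gives $\varrho\ge c$, $nG(a_n)\to1$ and $\Err\le1/z+C(a_n/y)^{\min(\alpha,1)/2}$. By taking $C_1$ large we may assume that $\Err\le1/8$ and $y\ge8a_n$. The constants below do not depend on $C_1$.

\textbf{1. The main term}: if $|\widehat S|\le y/2$, then (B1) gives $|p(K)W_K-p(y)W_y|\le Cp(y)|\widehat S|/y$. If $K\ge y/2$, then $p(K)\le Cp(y)$. So Lemma \ref{lem:dens} gives
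\begin{equation}\label{eq:three}
 \E\Big|\frac{g_x}{np(y)}-W_y\Big|\le C\,\E\Big[1\wedge\frac{|\widehat S|}y\Big]+C\,\P(M\ge y/2)+C\,\E\Big[\frac{p(K)}{p(y)};M\le K<y/2\Big]\, .
\end{equation}
Lemma \ref{lem:bern} gives $\operatorname{Var}T_{a_n}\le C\sigma_n^2$. By subadditivity, $\E[1\wedge(U_{a_n}/y)]\le\Err$. A union bound gives $\P(M\ge y/2)\le2\Err$. So the first two terms are at most $C\Err$.

\textbf{2. Configurations without a big jump}: on $\{M\le K\}$ we have $K\ge1$. By Potter's bounds, the last term in \eqref{eq:three} is at most
\begin{equation}\label{eq:dyadic}
 C\sum_{j\ge1:\ 2^j\le y}2^{j(2+\alpha)}\,P(2^{-j}y)\, ,\qquad\text{where }P(t)=\P\big(\widehat S>y/2,\ M\le t\big)\, .
\end{equation}

Let $a_n\le t\le y$. Then $\E T_t\le b_n+1+y\Err\le b_n+y/4$, so $P(t)\le\P(T_t-\E T_t>y/4)$. The quantity $v=n\sum_{k\le t}k^2p(k)$ satisfies both $v\le\sigma_n^2+t^2$ and $v\le2y^2\Err$. Put $\ell=\min(z^2,y/t)\ge1$ and $\lambda=c_*\ell/y$. For a small fixed $c_*>0$ we have $\lambda\le1/t$ and $C\lambda^2v\le2Cc_*^2\ell\le c_*\ell/8$. Markov's inequality for the function $\cosh-1$ and Lemma \ref{lem:bern} give
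\begin{equation}\label{eq:Pt}
 P(t)\le\frac{\ex^{C\lambda^2v}-1}{\cosh(c_*\ell/4)-1}\le C\Err\,\ell^2\ex^{-c_*\ell/8}\le C\Err\big(\ex^{-cz^2}+\ex^{-cy/t}\big)\, .
\end{equation}

Let $1\le t<a_n$. Lemma \ref{lem:bern} with $f(k)=\1\{k>t\}$ and a small negative $\lambda$, followed by Potter's bounds, gives
\[
 \P(M\le t)\le\ex^{-cnG(t)}\le\exp\big(-c(a_n/t)^{\alpha/2}\big)\, .
\]
Moreover, $P(t)\le P(a_n)^{1/2}\,\P(M\le t)^{1/2}$.

Since $y/a_n=z\varrho$, these bounds and \eqref{eq:Pt} show that \eqref{eq:dyadic} is at most
\[
 C\Err+C(z\varrho)^{2+\alpha}\big(\ex^{-cz^2}+\ex^{-cz\varrho}\big)\, .
\]
We have $z^2\ge C_1^2\log(2+\varrho)$ and $\varrho\ge c$. For large $C_1$, the second summand is therefore at most $C/z\le C\Err$.

\textbf{3. Conclusion}: the left side of \eqref{eq:three} is at most $C\Err$. Since $\E[g_x]=\P(S=x)$ and $\E[W_y]=1$, the first bound of the theorem follows. By (A1) and (B2), $\sum_j(\osc_jW_y)^2\le C/n$, so (B3) gives $\operatorname{Var}W_y\le C/n$. Finally,
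\[
 \norm{R[\P_x]-\P}\le\E\Big|\frac{g_x}{np(y)}-1\Big|\le C\big(\Err+n^{-1/2}\big)\, ,
\]
which is the second bound. \qed

\begin{thebibliography}{99}

\bibitem{AGL} I. Armend\'ariz, S. Grosskinsky and M. Loulakis, Zero-range condensation at criticality, \emph{Stochastic Process. Appl.} 123 (2013).

\bibitem{AL09} I. Armend\'ariz and M. Loulakis, Thermodynamic limit for the invariant measures in supercritical zero range processes, \emph{Probab. Theory Related Fields} 145 (2009).

\bibitem{AL11} I. Armend\'ariz and M. Loulakis, Conditional distribution of heavy tailed random variables on large deviations of their sum, \emph{Stochastic Process. Appl.} 121 (2011).

\bibitem{AK} S. Asmussen and D. P. Kroese, Improved algorithms for rare event simulation with heavy tails, \emph{Adv. in Appl. Probab.} 38 (2006).

\bibitem{BR} R. R. Bahadur and R. Ranga Rao, On deviations of the sample mean, \emph{Ann. Math. Statist.} 31 (1960).

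\bibitem{Berger} Q. Berger, Notes on random walks in the Cauchy domain of attraction, \emph{Probab. Theory Related Fields} 175 (2019).

\bibitem{BBY} Q. Berger, M. Birkner and L. Yuan, Collective vs.\ individual behaviour for sums of i.i.d.\ random variables: appearance of the one-big-jump phenomenon, arXiv:2303.12505.

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BH} D. Blackwell and J. L. Hodges, The probability in the extreme tail of a convolution, \emph{Ann. Math. Statist.} 30 (1959).

\bibitem{CG} P. Chleboun and S. Grosskinsky, Condensation in stochastic particle systems with stationary product measures, \emph{J. Stat. Phys.} 154 (2014).

\bibitem{DDS} D. Denisov, A. B. Dieker and V. Shneer, Large deviations for random walks under subexponentiality: the big-jump domain, \emph{Ann. Probab.} 36 (2008).

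\bibitem{Doney} R. A. Doney, A large deviation local limit theorem, \emph{Math. Proc. Cambridge Philos. Soc.} 105 (1989).

\bibitem{EJU} N. M. Ercolani, S. Jansen and D. Ueltschi, Singularity analysis for heavy-tailed random variables, \emph{J. Theoret. Probab.} 32 (2019).

\bibitem{EHM} M. R. Evans, T. Hanney and S. N. Majumdar, Interaction-driven real-space condensation, \emph{Phys. Rev. Lett.} 97 (2006).

\bibitem{Georgii93} H.-O. Georgii, Large deviations and maximum entropy principle for interacting random fields on $\Z^d$, \emph{Ann. Probab.} 21 (1993).

\bibitem{Georgii} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de Gruyter, 2011.

\bibitem{GG} S. Ghirlanda and F. Guerra, General properties of overlap probability distributions in disordered spin systems. Towards Parisi ultrametricity, \emph{J. Phys. A} 31 (1998).

\bibitem{Gouezel} S. Gou\"ezel, Correlation asymptotics from large deviations in dynamical systems with infinite measure, \emph{Colloq. Math.} 125 (2011).

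\bibitem{IT} J. Imbierski and D. Terhesiu, Stable large deviations for deterministic dynamical systems, arXiv:2209.05636.

\bibitem{IK} M. Iosifescu and C. Kraaikamp, \emph{Metrical Theory of Continued Fractions}, Kluwer, 2002.

\bibitem{Kim} S. Kim, Condensation criteria and fluctuation laws for zero-range measures with vanishing rates, arXiv:2612.50802.

\bibitem{Kulske} C. K\"ulske, Concentration inequalities for functions of Gibbs fields with application to diffraction and random Gibbs measures, \emph{Comm. Math. Phys.} 239 (2003).

\bibitem{McCoyWu} B. M. McCoy and T. T. Wu, \emph{The Two-Dimensional Ising Model}, Harvard University Press, 1973.

\bibitem{MT} I. Melbourne and D. Terhesiu, Analytic proof of multivariate stable local large deviations and application to deterministic dynamical systems, arXiv:2009.02514.

\bibitem{MR} T. Mikosch and I. Rodionov, Precise large deviations for dependent subexponential variables, \emph{Bernoulli} 27 (2021).

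\bibitem{MW} T. Mikosch and O. Wintenberger, Precise large deviations for dependent regularly varying sequences, \emph{Probab. Theory Related Fields} 156 (2013).

\bibitem{Newman} C. M. Newman, Inequalities for Ising models and field theories which obey the Lee--Yang theorem, \emph{Comm. Math. Phys.} 41 (1975).

\bibitem{NZ} X. X. Nguyen and H. Zessin, Integral and differential characterizations of the Gibbs process, \emph{Math. Nachr.} 88 (1979).

\bibitem{Rio} E. Rio, In\'egalit\'es de Hoeffding pour les fonctions lipschitziennes de suites d\'ependantes, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 330 (2000).

\bibitem{Vogel} Q. Vogel, Quantitative bounds for large deviations of heavy tailed random variables, arXiv:2202.02935.

\end{thebibliography}

\end{document}
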